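# Optimal convergence exponent of network-oblivious linear methods for nonsmooth distributed optimization over directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal-Tracking solves nonsmooth distributed problems with local set constraints without knowing the spectral gap of the network, but its convergence theory requires symmetric weights. We determine how fast a linear method with this property can be on a fixed directed network with doubly stochastic weights. Suppose that the weights decompose into directed cycles of length at most $m$, which is always true when there are $m$ agents. We replace the running sum in an EXTRA-type iteration by a fractional sum of order $2/m$. For every convex problem that has a Lagrange multiplier, an average of the first $k$ iterates then has objective and consensus errors $O(k^{-1/2-1/m})$, with parameters that depend only on $m$ and $k$. Conversely, no linear method with prescribed, network-independent coefficients attains a larger exponent with a constant that is polynomial in the inverse spectral gap, whatever its memory and its number of local steps. The optimal exponent in this class is thus $1$ for undirected networks and $1/2+1/N$ for directed networks of $N$ agents.

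## 1. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging vectors with neighbors. The agents rarely know global features of their network, such as the spectral gap of the weight matrix. Algorithms that are guaranteed to work without this information are therefore especially useful.

This paper concerns convex consensus problems in which the costs may be nonsmooth and each agent has its own constraint set. On undirected networks, such problems are solved by PG-EXTRA [1], NIDS [2], Proximal-Tracking [3] and recent adaptive methods [4]. Proximal-Tracking converges for every step size, and Yuan and Xiao [5] proved that it does so linearly under strong convexity and calmness. Their proof rewrites the algorithm in terms of the running sum of the agents' disagreements. The same argument gives an $O(1/k)$ consensus error for the averaged iterates without strong convexity. It depends on the symmetry of the weights.

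Directed networks are less well understood. Methods with diminishing steps [6, 7] need no spectral information, but their guarantees for nonsmooth convex problems are no better than $k^{-1/2}$. Fixed-step gradient tracking [8] needs smoothness and a step size restricted in terms of the network. Rates close to $1/k$ are obtained with inner consensus loops, using either a stopping test and a bound on the diameter [9] or a projection onto a known bounded set [10]. It is also known that saddle-point dynamics [11] and second-order consensus [12] can lose stability on directed graphs. These works do not determine the best rate of a linear iteration that is not tuned to the network.

We determine this rate. The relevant parameter is a number $\alpha\in(0,1]$ such that the numerical range of $I-W$ lies in a sector of half-angle $(1-\alpha)\pi/2$. Symmetric weights have $\alpha=1$, and weights made of directed cycles of length at most $m$ admit $\alpha=2/m$. Let $\sigma$ be the spectral gap.

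- We give a single-loop method with error $O(k^{-(1+\alpha)/2})$ after $k$ communication rounds (Theorem 4). It needs convexity, the existence of a multiplier, and the values of $\alpha$ and $k$. It uses no bound on $\sigma$, on the diameter or on the solution.
- We prove a matching lower bound for *oblivious linear methods*, whose coefficients are prescribed independently of the weights and the data. Among such methods with uniformly bounded outputs, the optimal residual for normalized feasibility problems is of order $\min\{1,\sigma^{-1/2}k^{-(1+\alpha)/2}\}$ for all small $\sigma$, with constants depending on $\alpha$ (Corollary 5 and Theorem 10).
- Allowing any polynomial dependence on $1/\sigma$ does not improve the exponent (Corollary 11).

For example, the optimal exponent is $5/6$ for three agents. The method attains the exponent $3/4$ on one-way Manhattan grids of any size. The lower bounds do not apply to methods that adapt their coefficients to the weights or to observed data.

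Several ingredients have precedents. The sector for stochastic matrices goes back to Dmitriev and Dynkin [13]. The closest precursor of our exponent is due to Cao, Li, Ren and Chen [14], who showed that continuous-time fractional consensus among $N$ agents is stable for orders below $1+2/N$. Their work concerns linear consensus dynamics, without costs or constraints. Our fractional sum uses standard convolution weights [15], and long recurrences adapted to a spectral region are classical for nonsymmetric linear systems [16]. Oblivious methods were studied in centralized optimization in [17]. Our lower bound draws on the principle that bounded polynomials have few zeros at a boundary point [18], and on the use of analytic discs to bound polynomials in several variables [19].

Section 2 states the problem and the algorithm. Section 3 proves the convergence rate, and Section 4 proves that it is optimal. Section 5 discusses storage and row-stochastic weights.

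**Notation.** The imaginary unit is $\mathrm i$, and $v^{\mathsf H}$ is the conjugate transpose of $v$. Complex powers use the principal branch. Bold symbols stack the vectors of the $N$ agents. We write $W_\infty:=(\frac1N\mathbf 1\mathbf 1^\top)\otimes I_n$ and $\mathbf v_\perp:=(I-W_\infty)\mathbf v$. The indicator function of a set $Z$ is $\mathcal I_Z$.

## 2. Preliminaries

### 2.1. Problem formulation and assumptions

A network of $N\ge2$ agents has to solve

$$
\min_{z\in\mathbb R^n}\ \sum_{i=1}^N f_i(z)\qquad\text{s.t.}\quad z\in\bigcap_{i=1}^N Z_i, \tag{1}
$$

where only agent $i$ knows $f_i$ and $Z_i$. Put $\phi_i:=f_i+\mathcal I_{Z_i}$ and $\boldsymbol\phi(\mathbf z):=\sum_i\phi_i(z_i)$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and each $Z_i$ is closed and convex. Problem (1) has a solution $z^*$ and a multiplier: with $\mathbf z^*:=\mathbf 1\otimes z^*$, there is $\mathbf q^*\in\partial\boldsymbol\phi(\mathbf z^*)$ such that $W_\infty\mathbf q^*=0$.

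A multiplier exists whenever a solution exists and the relative interiors of the $Z_i$ intersect. If all $f_i$ vanish, one can take $\mathbf q^*=0$.

In one communication round, agent $i$ receives $\sum_jw_{ij}u_j$, where $u_j$ is the vector sent by agent $j$. Let $\mathcal W:=(w_{ij})$, $W:=\mathcal W\otimes I_n$ and $L:=I-W$. Throughout, we fix $\alpha\in(0,1]$ and write

$$
\nu:=1+\alpha,\qquad \theta:=\frac{(1-\alpha)\pi}{2},\qquad \Sigma:=\{0\}\cup\{\lambda\in\mathbb C:|\arg\lambda|\le\theta\}.
$$

**Assumption 2.** The matrix $\mathcal W$ is doubly stochastic and irreducible, and $v^{\mathsf H}(I_N-\mathcal W)v\in\Sigma$ for all $v\in\mathbb C^N$.

The spectral gap $\sigma>0$ is the second smallest eigenvalue of $I_N-(\mathcal W+\mathcal W^\top)/2$. Since $\Sigma$ is a convex cone and $\|W\|\le1$, every complex vector $\mathbf v$ satisfies

$$
\mathbf v^{\mathsf H}L\mathbf v\in\Sigma,\qquad \sigma\|\mathbf v_\perp\|^2\le|\mathbf v^{\mathsf H}L\mathbf v|\le2\|\mathbf v\|^2. \tag{2}
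$$

For a directed cycle $\Gamma$, let $P_\Gamma$ be the permutation matrix that rotates $\Gamma$ and fixes the other agents.

**Lemma 1.** *Let $\mathcal W$ be doubly stochastic and irreducible, and let $m\ge2$. If $I_N-\mathcal W$ is a nonnegative combination of matrices $I_N-P_\Gamma$ with $|\Gamma|\le m$, then Assumption 2 holds with $\alpha=2/m$. Such a representation always exists for $m=N$.*

*Proof.* The matrix $I_N-P_\Gamma$ is normal. Its nonzero eigenvalues are $1-\mathrm e^{2\pi\mathrm il/|\Gamma|}$, and their arguments are at most $\pi/2-\pi/m$ in modulus. Its numerical range is the convex hull of its eigenvalues, so it lies in $\Sigma$. This property is preserved by nonnegative combinations. The last claim follows from Birkhoff's theorem and the cycle decomposition of a permutation. ∎

Symmetric weights correspond to $m=2$. A one-way Manhattan grid on a torus with even side lengths and equal link weights has $m=4$, because every link borders exactly one oriented square.

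### 2.2. Fractional EXTRA

It is shown in [5, Lemma 4] that Proximal-Tracking can be written as

$$
\mathbf z^{t+1}=W^2\mathbf z^t-c\,\mathbf q^{t+1}-L\mathbf y^t,\qquad \mathbf y^t=\sum_{s\le t}L\mathbf z^s,\qquad \mathbf q^{t+1}\in\partial\boldsymbol\phi(\mathbf z^{t+1}).
$$

A running sum shifts the phase of a slow oscillation by almost $\pi/2$, which leaves no room for a further shift caused by $L$. A fractional sum of order $\alpha$ shifts it by at most $\alpha\pi/2$, and this is exactly the room left by Assumption 2. We therefore use the weights

$$
a_0:=1,\qquad a_j:=\frac{j-1+\alpha}{j}\,a_{j-1},\qquad\text{so that}\qquad\sum_{j\ge0}a_jx^j=(1-x)^{-\alpha}.
$$

We also apply $L$ once instead of twice, since squaring doubles the arguments of its eigenvalues.

**Algorithm 1 (Fractional EXTRA, run by agent $i$).** Fix $c>0$ and $h:=1/32$. Set $z_i^0=y_i^0=y_i^{-1}=0$. For $t=1,\dots,k$:

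1. Update the decision variable,
$$z_i^t=\operatorname*{arg\,min}_{z\in Z_i}\Big\{f_i(z)+\frac1{2c}\big\|z-z_i^{t-1}+h(2y_i^{t-1}-y_i^{t-2})\big\|^2\Big\}.$$
2. Communicate and compute $d_i^t=z_i^t-\sum_jw_{ij}z_j^t$.
3. Update the fractional sum, $y_i^t=\sum_{s=1}^ta_{t-s}d_i^s$.

Output $\hat z_i:=\sum_{t=1}^kr^tz_i^t\big/\sum_{t=1}^kr^t$, where $r:=k/(k+1)$.

In compact form, the iterates satisfy

$$
\mathbf z^t-\mathbf z^{t-1}+h(2\mathbf y^{t-1}-\mathbf y^{t-2})+c\,\mathbf q^t=0,\qquad
\mathbf y^t=\sum_{s=1}^ta_{t-s}L\mathbf z^s,\qquad \mathbf q^t\in\partial\boldsymbol\phi(\mathbf z^t). \tag{3}
$$

For $\alpha=1$, this is the proximal EXTRA iteration of [1] with mixing matrix $I-2hL$.

### 2.3. Oblivious linear methods

A *$k$-round oblivious linear method* is a finite list of instructions common to all agents. In each instruction, agent $i$ forms a real linear combination $u_i$ of its stored vectors, the empty combination being zero. It then stores one of the following:

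- the vector $u_i$ itself;
- $\operatorname{prox}_{c\phi_i}(u_i)$, the projection of $u_i$ onto $Z_i$, or a subgradient of $f_i$ at $u_i$;
- the average $\sum_jw_{ij}u_j$.

The averaging instructions are grouped into at most $k$ rounds, and the inputs of a round are formed before it begins. The output is a designated stored vector. All coefficients and proximal parameters are prescribed in advance. They may vary between instructions and depend on $k$, $\alpha$ and $N$, but not on the weights or the local data.

Memory, local computation and the number of vectors sent per round are unrestricted. The class contains Algorithm 1 and the methods of [1–3] started at zero, together with their variants using prescribed momentum, step-size schedules or inner consensus loops.

We call (1) a *normalized feasibility problem* if all $f_i$ vanish and the closed convex sets $Z_i$ have a common point of norm at most one. If $\bar z$ is the mean of the agents' outputs, define

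$$
\operatorname{res}:=\Big(\frac1N\sum_{i=1}^N\operatorname{dist}^2(\bar z,Z_i)\Big)^{1/2}.
$$

A method is *$M$-stable* on a set of networks if $\|\bar z\|\le M$ for every normalized feasibility problem on each of these networks.

## 3. Convergence rate analysis

The linear part of (3) has the transfer function

$$
H(x):=(1-x)I+h(2x-x^2)(1-x)^{-\alpha}L,\qquad|x|<1.
$$

The first lemma shows that its real part is positive.

**Lemma 2.** *Under Assumption 2, for all $|x|<1$ and all complex $\mathbf v$,*

$$
\operatorname{Re}\,\mathbf v^{\mathsf H}H(x)\mathbf v\ \ge\ \frac{\operatorname{Re}(1-x)}2\left(\|\mathbf v\|^2+\frac{h\alpha\,|\mathbf v^{\mathsf H}L\mathbf v|}{|1-x|^{\nu}}\right).
$$

*Proof.* Let $\|\mathbf v\|=1$ and $\lambda:=\mathbf v^{\mathsf H}L\mathbf v$. Write $1-x=\rho\,\mathrm e^{\mathrm i\beta}$. The condition $|x|<1$ gives $|\beta|<\pi/2$ and $\rho<2\cos\beta$. By (2) and the concavity of the sine,

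$$
\operatorname{Re}\big[\lambda(1-x)^{-\alpha}\big]\ge|\lambda|\rho^{-\alpha}\cos(\theta+\alpha|\beta|)
=|\lambda|\rho^{-\alpha}\sin\!\big(\alpha(\tfrac\pi2-|\beta|)\big)\ge\alpha|\lambda|\rho^{-\alpha}\cos\beta .
$$

Since $2x-x^2=1-(1-x)^2$ and $\rho^2\le2\rho\cos\beta$, it follows that

$$
\operatorname{Re}\,\mathbf v^{\mathsf H}H(x)\mathbf v\ge\cos\beta\,\big[\rho+h|\lambda|\rho^{-\alpha}(\alpha-2\rho)\big].
$$

If $\rho\le\alpha/4$, then $\alpha-2\rho\ge\alpha/2$. Otherwise $\rho^{-\alpha}\le(4/\alpha)^\alpha\le4$, and $h|\lambda|\le1/16$ gives $2h|\lambda|\rho^{1-\alpha}\le\rho/2$. In both cases the bracket is at least $\frac12(\rho+h\alpha|\lambda|\rho^{-\alpha})$, which is the claim. ∎

The next lemma takes the place of the one-step inequality used for symmetric weights.

**Lemma 3.** *Under Assumptions 1 and 2, for all $k\ge1$ and $r\in(0,1)$,*

$$
\frac{r^{k+1}}4\|\mathbf z^k-\mathbf z^*\|^2+\frac{h\alpha\sigma}4(1-r)^{1-\alpha}\Big\|\sum_{t=1}^kr^t\mathbf z^t_\perp\Big\|^2
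+c\sum_{t=1}^kr^t\big(\boldsymbol\phi(\mathbf z^t)-\boldsymbol\phi(\mathbf z^*)\big)\le r\|\mathbf z^*\|^2 .
$$

*Proof.* Put $\mathbf e^t:=\mathbf z^t-\mathbf z^*$ and $\mathbf E(x):=\sum_{t=1}^k\mathbf e^tx^t$. Let $\mathbf u^t$ be the coefficient of $x^t$ in $H(x)\mathbf E(x)$.

*Step 1: an upper bound.* Since $L\mathbf z^*=0$ and $\mathbf z^0=0$, equation (3) gives $\mathbf u^1+c\mathbf q^1=-\mathbf z^*$ and $\mathbf u^t+c\mathbf q^t=0$ for $2\le t\le k$. Set $Q:=\sum_{t=1}^kr^t\langle\mathbf u^t,\mathbf e^t\rangle$. The subgradient inequality yields

$$
Q+c\sum_{t=1}^kr^t\big(\boldsymbol\phi(\mathbf z^t)-\boldsymbol\phi(\mathbf z^*)\big)\le-r\langle\mathbf z^*,\mathbf e^1\rangle\le\frac r4\|\mathbf e^1\|^2+r\|\mathbf z^*\|^2. \tag{4}
$$

*Step 2: a lower bound.* Let $\mathbb M$ denote the mean over the circle $|x|=\sqrt r$. Parseval's identity gives $Q=\mathbb M[\operatorname{Re}\mathbf E^{\mathsf H}H\mathbf E]$. On this circle, $\operatorname{Re}(1-x)\ge|1-x|^2/2$ and $\operatorname{Re}(1-x)\ge(1-r)/2$. Define $\mathbf F(x):=(1-x)^{-\nu/2}\mathbf E_\perp(x)$. Lemma 2 and (2) imply

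$$
Q\ge\frac14\,\mathbb M\|(1-x)\mathbf E\|^2+\frac{h\alpha\sigma}4(1-r)\,\mathbb M\|\mathbf F\|^2. \tag{5}
$$

The first and last coefficients of the polynomial $(1-x)\mathbf E$ are $\mathbf e^1$ and $-\mathbf e^k$. Hence

$$
\mathbb M\|(1-x)\mathbf E\|^2\ge r\|\mathbf e^1\|^2+r^{k+1}\|\mathbf e^k\|^2 .
$$

Writing $\mathbf F=\sum_t\mathbf F_tx^t$ and using the Cauchy–Schwarz inequality,

$$
\|\mathbf F(r)\|^2\le\frac1{1-r}\sum_tr^t\|\mathbf F_t\|^2=\frac{\mathbb M\|\mathbf F\|^2}{1-r}.
$$

Thus $(1-r)\mathbb M\|\mathbf F\|^2\ge(1-r)^{1-\alpha}\|\mathbf E_\perp(r)\|^2$. Insert the two estimates into (5) and combine with (4). ∎

We can now state the convergence rate.

**Theorem 4.** *Under Assumptions 1 and 2, for all $c>0$ and $k\ge1$, the output of Algorithm 1 satisfies $\hat z_i\in Z_i$ and*

$$
\|\hat{\mathbf z}_\perp\|\le\frac{32\|\mathbf z^*\|}{\sqrt{\alpha\sigma}\;k^{(1+\alpha)/2}}+\frac{512\,c\,\|\mathbf q^*\|}{\alpha\sigma\,k^{\alpha}},
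$$

$$
-\|\mathbf q^*\|\,\|\hat{\mathbf z}_\perp\|\le\sum_{i=1}^Nf_i(\hat z_i)-\sum_{i=1}^Nf_i(z^*)\le\frac{2\|\mathbf z^*\|^2}{ck}.
$$

*In particular, for $c=k^{(\alpha-1)/2}$, both the consensus error and the absolute objective error are $O(k^{-(1+\alpha)/2})$.*

*Proof.* Take $r=k/(k+1)$ in Lemma 3. Then $S:=\sum_{t=1}^kr^t=k(1-r^k)\ge k/2$ and $(1-r)^{1-\alpha}\ge k^{\alpha-1}/2$. Dividing by $S$ and using convexity gives

$$
\frac{\alpha\sigma k^\alpha}{512}\|\hat{\mathbf z}_\perp\|^2+c\big(\boldsymbol\phi(\hat{\mathbf z})-\boldsymbol\phi(\mathbf z^*)\big)\le\frac{2\|\mathbf z^*\|^2}k. \tag{6}
$$

This proves the upper bound on the objective. The lower bound follows from

$$
\boldsymbol\phi(\hat{\mathbf z})-\boldsymbol\phi(\mathbf z^*)\ge\langle\mathbf q^*,\hat{\mathbf z}-\mathbf z^*\rangle=\langle\mathbf q^*,\hat{\mathbf z}_\perp\rangle .
$$

Substituting it into (6) gives an inequality $AX^2\le BX+C$ for $X=\|\hat{\mathbf z}_\perp\|$. Therefore $X\le\sqrt{C/A}+B/A$, which is the first estimate. ∎

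**Corollary 5.** *Algorithm 1 is $3$-stable on all networks satisfying Assumption 2. For every normalized feasibility problem on such a network,*

$$
\operatorname{res}\le\min\Big\{2,\ \frac{32}{\sqrt{\alpha\sigma}\;k^{(1+\alpha)/2}}\Big\}.
$$

*Proof.* Take $\|z^*\|\le1$ and $\mathbf q^*=0$. All values of $\boldsymbol\phi$ in Lemma 3 are zero. Letting $r\to1$ there shows that $\|\mathbf z^t-\mathbf z^*\|\le2\sqrt N$ for every $t$. Hence $\|\bar z-z^*\|\le2$, which gives $\|\bar z\|\le3$ and $\operatorname{res}\le2$. Since $\hat z_i\in Z_i$, we also have $\operatorname{res}\le\|\hat{\mathbf z}_\perp\|/\sqrt N$, and Theorem 4 applies. ∎

**Remark 1.** The horizon need not be known in advance. One can restart from zero with horizons $1,2,4,\dots$ and report the latest completed output, at the cost of a constant factor. With a single fixed step size $c$ and no restarts, Theorem 4 still gives convergence of both errors at the rate $O(k^{-\alpha})$.

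## 4. Lower bound analysis

We show that the exponent of Section 3 cannot be improved by any oblivious linear method. Fix an integer $m\ge2/\alpha$ and put

$$
\omega:=\mathrm e^{2\pi\mathrm i/m},\qquad K:=\{\lambda\in\Sigma:0<|\lambda|\le8/m^2\}.
$$

Index $m$ agents by $j\in\mathbb Z/m\mathbb Z$ and consider the rings

$$
(\mathcal Wu)_j=(1-w_+-w_-)u_j+w_+u_{j+1}+w_-u_{j-1}. \tag{7}
$$

**Lemma 6.** *For each $\lambda\in K$ there is a ring $\mathcal W_\lambda$ of the form (7) with $\lambda=w_+(1-\omega)+w_-(1-\bar\omega)$. It satisfies Assumption 2 and has spectral gap $\operatorname{Re}\lambda$. For real $\lambda\le1/m^2$, it is symmetric and positive definite.*

*Proof.* The numbers $1-\omega$ and $1-\bar\omega$ have arguments $\mp(\pi/2-\pi/m)$, and $\theta\le\pi/2-\pi/m$. So the representation holds with $w_\pm\ge0$, and with $w_+=w_-$ if $\lambda$ is real. Taking real parts gives

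$$
\operatorname{Re}\lambda=2(w_++w_-)\sin^2(\pi/m)\ge8(w_++w_-)/m^2 .
$$

Thus $0<w_++w_-\le1$, and $w_++w_-\le1/8$ if $\operatorname{Re}\lambda\le1/m^2$. The matrix $I_m-\mathcal W_\lambda$ is normal, with eigenvalues

$$
2(w_++w_-)\sin^2(\pi l/m)-\mathrm i(w_+-w_-)\sin(2\pi l/m),\qquad l=0,\dots,m-1.
$$

Among the nonzero ones, $l=1$ has the smallest real part and the largest argument in modulus. That eigenvalue is $\lambda$, and all claims follow. ∎

The test problems live in $\mathbb C^2\cong\mathbb R^4$. For $\psi\in\mathbb R$, let

$$
p:=(1,0)^\top,\qquad b:=(-\sin\psi,\cos\psi)^\top,\qquad U_j:=\operatorname{diag}(1,\omega^j),
$$

and take

$$
f_j:=0,\qquad Z_j:=\{z\in\mathbb C^2:b^\top U_j^{-1}(z-p)=0\}. \tag{8}
$$

These affine subspaces all contain $p$, so (8) is a normalized feasibility problem.

We say that a function $P(\lambda,\psi)$ has *type $k$* if

$$
P(\lambda,\psi)=\sum_{l=0}^k\lambda^lT_l(\cos^2\psi)
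$$

with polynomials $T_l$ of degree at most $l+1$. The next lemma expresses the fact that each additional power of $\cos^2\psi$ costs one communication.

**Lemma 7.** *For every $k$-round oblivious linear method there is a function $G$ of type $k$, with $G(\lambda,0)=1$, such that on the network $\mathcal W_\lambda$ and the problem (8),*

$$
\bar z=\big(1-G(\lambda,\psi),\,0\big)^\top,\qquad\operatorname{res}=|G(\lambda,\psi)\sin\psi| .
$$

*Proof.* Let $B:=bb^\top$ and $D:=\operatorname{diag}(0,1)$. Suppose that each agent $j$ holds $U_jv$, with a common $v\in\mathbb C^2$. A projection or proximal step replaces $v$ by $v-Bv+Bp$. An averaging step replaces $v$ by $v-\lambda Dv$. Subgradients of $f_j$ are zero.

By induction, every stored vector has the form $U_jv$. Moreover, $v$ is a linear combination of products $X_1\cdots X_sBp$, in which each factor is $B$ or $\lambda D$ and at most $k$ factors are $\lambda D$. The coefficients of this combination do not depend on $\lambda$ or $\psi$.

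The first component of such a product vanishes if $X_1=\lambda D$. Otherwise, since $B^2=B$ and $D^2=D$, it equals

$$
\lambda^l\,p^\top B(DB)^{l'}p=\lambda^l\sin^2\psi\,\cos^{2l'}\psi\qquad\text{for some }0\le l'\le l\le k .
$$

For the output vector, $G:=1-v_1$ therefore has type $k$ and equals $1$ at $\psi=0$. Since $\sum_j\omega^j=0$, the mean output is $(v_1,0)^\top$. Its distance to each $Z_j$ is $|1-v_1||\sin\psi|$. ∎

The following lemma is the key step. It converts a bound on the directed rings into a growth estimate in complex $\psi$ on an undirected ring.

**Lemma 8.** *Let $P$ have type $k$, and suppose that $|P(\lambda,\psi)|\le A$ for all $\lambda\in K$ and $\psi\in\mathbb R$. Then, for $0<\sigma\le1/m^2$ and all complex $\psi$ with $y:=|\operatorname{Im}\psi|\le1/2$,*

$$
|P(\sigma,\psi)|\le A\exp\!\big(2y+3k\,(m^2\sigma y^2)^{1/\nu}\big).
$$

*Proof.* We may assume $y>0$. Substitute $\xi=\mathrm e^{2\mathrm i\psi}$. Then $P$ is a linear combination of monomials $\lambda^l\xi^{l'}$ with $0\le l\le k$ and $|l'|\le l+1$. It is invariant under $\xi\mapsto1/\xi$, and it is bounded by $A$ when $\lambda\in K$ and $|\xi|=1$. It suffices to estimate it at $(\sigma,\xi_0)$, where $|\xi_0|=\mathrm e^{2y}$.

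*Step 1: a curve through the point.* Put

$$
\gamma:=m^2\sigma\le1,\qquad d:=(\gamma\tanh^2y)^{1/\nu},\qquad\beta:=\frac d{\tanh y}.
$$

Then $d\le1/2$, $\beta\ge2d$ and $\beta^2d^{\alpha-1}=\gamma$. For $\operatorname{Re}s\ge0$, define the meromorphic functions

$$
\lambda(s):=\kappa\,\frac{\beta^2-s^2}{1-s^2}\Big(\frac{1+s}{d+s}\Big)^{1-\alpha},\qquad
\xi(s):=\xi_0\,\mathrm e^{-2y}\,\frac{\beta+s}{\beta-s},
$$

where $\kappa>0$ is chosen so that $\lambda(d)=\sigma$. The choice of $\beta$ gives $\xi(d)=\xi_0$. Also,

$$
\sigma=\lambda(d)\ge\kappa\cdot\tfrac34\beta^2\cdot\tfrac12d^{\alpha-1}=\tfrac38\kappa\gamma,
$$

so $\kappa\le8/(3m^2)$.

*Step 2: its boundary values.* Let $s=\mathrm iu$ with $u\in\mathbb R$. Then $|\xi(s)|=1$. The factor $(\beta^2-s^2)/(1-s^2)$ is positive, and the argument of $(1+s)/(d+s)$ lies in $(-\pi/2,\pi/2)$. Hence $|\arg\lambda(s)|\le\theta$. Furthermore,

$$
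|\lambda(s)|=\kappa\,\frac{\beta^2+u^2}{(1+u^2)^{\nu/2}(d^2+u^2)^{1-\nu/2}}\le\kappa\,(\beta^2d^{\alpha-1}+1)\le\frac{16}{3m^2}.
$$

Thus $\lambda(s)\in K$ on the imaginary axis.

*Step 3: the maximum principle.* Let $\chi(s):=(1-s)/(1+s)$. The three functions $\chi$, $1/\xi$ and $\chi\lambda\xi$ are bounded and holomorphic in the right half-plane, and continuous up to its boundary. For each monomial of $P$,

$$
\chi^k\lambda^l\xi^{l'-1}=\chi^{k-l}\,(\chi\lambda\xi)^l\,(1/\xi)^{l+1-l'},
$$

and all exponents on the right are nonnegative. Hence $\chi^kP(\lambda,\xi)/\xi$ is bounded and holomorphic there as well. By Step 2, its modulus is at most $A$ on the imaginary axis. The Phragmén–Lindelöf principle gives the same bound at $s=d$, that is,

$$
|P(\sigma,\xi_0)|\le A\,\mathrm e^{2y}\Big(\frac{1+d}{1-d}\Big)^k\le A\,\mathrm e^{2y+3kd}.
$$

Finally, $d\le(\gamma y^2)^{1/\nu}$. ∎

We also need an estimate in one complex variable.

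**Lemma 9.** *Let $g$ be entire with $g(0)=1$. Suppose that $|g(\psi)|\le\mathrm e^\ell$ for $|\operatorname{Im}\psi|\le\tau$, where $0<\tau\le1/2$ and $\ell\ge6$. Then*

$$
\sup_{\psi\in\mathbb R}|g(\psi)\sin\psi|\ge\frac\tau{11\,\ell}.
$$

*Proof.* Write the supremum as $\eta\tau$. We may assume $\eta\le1$. On the strip $0\le\operatorname{Im}\psi\le\tau$, consider

$$
F(\psi):=\frac{g(\psi)\sin\psi}{\sin(\psi+\mathrm i\tau)} .
$$

The identity $|\sin(u+\mathrm iy)|^2=\sin^2u+\sinh^2y$ shows that $|F|\le\mathrm e^\ell$ on the strip and $|F|\le\eta$ on the real axis. By the three-lines theorem, $|F|\le\mathrm e\,\eta^{1-1/\ell}$ when $0\le\operatorname{Im}\psi\le\tau/\ell$.

On the circle $|\psi|=\tau/\ell$, we have $|\sin(\psi\pm\mathrm i\tau)|\le\sinh(7\tau/6)\le2\tau$. Applying the same argument in the lower strip, we obtain $|g(\psi)\sin\psi|\le2\mathrm e\tau\eta^{1-1/\ell}$ on the whole circle. The derivative of $g(\psi)\sin\psi$ at zero is one, so Cauchy's estimate gives $1\le2\mathrm e\ell\,\eta^{1-1/\ell}$. Therefore

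$$
\frac1\eta\le2\mathrm e\ell\,(2\mathrm e\ell)^{1/(\ell-1)}\le2\mathrm e\,(12\mathrm e)^{1/5}\,\ell<11\,\ell .\qquad∎
$$

We now prove the lower bound.

**Theorem 10.** *Let $m\ge2/\alpha$ and $M\ge3$. Suppose that a $k$-round oblivious linear method is $M$-stable on the $m$-agent networks satisfying Assumption 2. Then, for every $0<\sigma\le1/m^2$, there is a normalized feasibility problem with affine subspaces of $\mathbb R^4$ such that, on the undirected ring $\mathcal W_\sigma$ with spectral gap $\sigma$,*

$$
\operatorname{res}\ \ge\ \frac1{66\log M}\,\min\left\{\frac12,\ \frac1{m\sqrt\sigma}\Big(\frac{\log M}k\Big)^{(1+\alpha)/2}\right\}.
$$

*Proof.* Let $\tau$ be the minimum in the statement, and let $G$ be given by Lemma 7. By stability and Lemma 6, $|G|\le M+1$ on $K\times\mathbb R$. For $|\operatorname{Im}\psi|\le\tau$, Lemma 8 yields

$$
|G(\sigma,\psi)|\le(M+1)\,\mathrm e^{1+3\log M}\le M^6 .
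$$

Apply Lemma 9 to $g=G(\sigma,\cdot)$ with $\ell=6\log M$. The supremum is attained by periodicity, and by Lemma 7 it is the residual for one of the problems (8). ∎

For fixed $m$ and $M$, Theorem 10 matches Corollary 5 in both $k$ and $\sigma$. The next corollary identifies the optimal exponent without a stability hypothesis.

**Corollary 11.** *Let $m\ge2/\alpha$. Suppose that for every $k\ge1$ some $k$-round oblivious linear method guarantees*

$$
\operatorname{res}\le C\sigma^{-q}k^{-\varepsilon}
$$

*for all normalized feasibility problems on all $m$-agent networks satisfying Assumption 2. Here $C$, $q$ and $\varepsilon$ do not depend on $k$, the network or the problem. Then $\varepsilon\le(1+\alpha)/2$, and Algorithm 1 attains this value.*

*In particular, the optimal exponent is $1/2+1/N$ for irreducible doubly stochastic networks of $N$ agents. It is $1/2+1/m$ for networks of any size whose weights decompose into cycles of length at most $m$.*

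*Proof.* We may assume that $\varepsilon>0$ and, since $\sigma\le2$, that $q$ is a nonnegative integer. Let $G_k$ be given by Lemma 7. Below, $C_1,C_2,C_3$ do not depend on $k$.

The gap of $\mathcal W_\lambda$ is $\operatorname{Re}\lambda\ge|\lambda|\cos\theta$. The guarantee therefore gives

$$
|\lambda^qG_k(\lambda,\psi)\sin\psi|\le C_1\qquad\text{on }K\times\mathbb R .
$$

For fixed $\lambda$, this is a trigonometric polynomial of degree at most $2k+3$ that vanishes on $\pi\mathbb Z$. By Bernstein's inequality, its derivative is at most $(2k+3)C_1$ in modulus. Since $|\sin\psi|\ge\frac2\pi\operatorname{dist}(\psi,\pi\mathbb Z)$, it follows that $|\lambda^qG_k|\le C_2k$ on $K\times\mathbb R$.

The function $\lambda^qG_k$ has type $k+q$. Apply Lemma 8 with $\sigma=1/m^2$ and put $\tau:=\frac12k^{-\nu/2}$. We obtain $|G_k(\sigma,\psi)|\le C_3k$ for $|\operatorname{Im}\psi|\le\tau$, where we may take $C_3\ge\mathrm e^6$. By Lemma 9, some problem on $\mathcal W_\sigma$ has

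$$
\operatorname{res}\ge\frac{k^{-\nu/2}}{22\log(C_3k)} .
$$

Letting $k\to\infty$ shows that $\varepsilon\le\nu/2$. Corollary 5 attains this exponent with $q=1/2$. The last two assertions follow from Lemma 1, with $\alpha=2/N$ and $\alpha=2/m$ respectively. ∎

We close this section with two remarks.

**Remark 2.** Theorem 10 explains the role of symmetry in Proximal-Tracking. For a feasibility problem and symmetric positive definite weights, [5, Lemma 6] gives $\|\sum_{t\le k}L\mathbf z^t\|\le\|\mathbf z^*\|$. The uniform average of its iterates thus has $\operatorname{res}\le1/(\sigma k)$. With $m=3$, $\alpha=2/3$ and $\sigma=1/9$, this is compatible with Theorem 10 only if $\log M$ grows linearly in $k$. Hence the worst-case size of that average on directed three-agent rings is exponential in $k$. The same holds for every oblivious linear method with worst-case residual $O(1/k)$ on $\mathcal W_{1/9}$.

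**Remark 3.** The restrictions in the lower bounds should be kept in mind. They do not cover parameters chosen from the weights, or data-dependent stopping tests as in [9]. They also do not exclude a better asymptotic exponent with a constant that is superpolynomial in $1/\sigma$. A projection onto a fixed ball centered at the origin is inactive when the problems (8) are scaled down. Such a safeguard therefore does not improve a guarantee that is proportional to $\|z^*\|$, although it can help when the guarantee depends on the radius.

## 5. Reduced storage and row-stochastic weights

Algorithm 1 stores all past disagreements. This can be avoided by a quadrature on dyadic intervals, a known device for fractional integrals [20].

**Proposition 12.** *Given $k$ and $\alpha$, there are $J=O(\log(2k)\log(2k/\alpha))$ numbers $b_l>0$ and $u_l\in[0,1]$ such that Theorem 4 remains valid, with $\sigma$ replaced by $\sigma/2$, when $a_j$ is replaced by $\tilde a_j:=\sum_{l=1}^Jb_lu_l^j$. Each agent then stores $O(J)$ vectors.*

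*Proof.* For $\alpha=1$, one term is exact. For $\alpha<1$, $a_j$ is the $j$-th moment of the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution. Let $l_0:=\lceil\log_2(2k)\rceil$, and split $[0,1]$ at the points $1-2^{-l}$ for $1\le l\le l_0$.

For each piece, take the disc centered at its midpoint with radius equal to its length. On this disc, $|u^j|\le2$ for all $j<k$. The Taylor polynomial of degree $J_0-1$ therefore approximates $u^j$ on the piece within $4\cdot2^{-J_0}$. Using a $J_0$-point Gaussian quadrature on each piece gives $|\tilde a_j-a_j|\le8\cdot2^{-J_0}$ for $j<k$. Choose $J_0$ minimal so that this is at most $\alpha/(200k^2)$.

Only the weights with $j<k$ enter the algorithm, so we may keep the others unchanged in $H$. Then $\mathbf v^{\mathsf H}H(x)\mathbf v$ changes by at most $\frac{3h\alpha}{200k}|\mathbf v^{\mathsf H}L\mathbf v|$. On the circle $|x|^2=k/(k+1)$, the second term in Lemma 2 is at least $\frac{h\alpha}{32k}|\mathbf v^{\mathsf H}L\mathbf v|$. At most half of it is lost, so the proof of Theorem 4 applies with $\sigma/2$.

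Finally, $y_i^t=\sum_lb_ly_{i,l}^t$, where $y_{i,l}^t=u_ly_{i,l}^{t-1}+d_i^t$. The output average can also be accumulated recursively. ∎

For feasibility problems, double stochasticity can be dropped. Let $\mathcal W$ be row-stochastic and irreducible, with stationary distribution $(\pi_i)$. The flow $\pi_iw_{ij}$ is a circulation, so $\operatorname{diag}(\pi)(I_N-\mathcal W)$ is a nonnegative combination of matrices $I_N-P_\Gamma$. Moreover, $W$ is nonexpansive for the inner product $\sum_i\pi_i\langle u_i,v_i\rangle$.

Thus (2) holds with $\alpha=2/N$ when norms, means and the spectral gap are taken in this inner product. The proofs of Section 3 carry over, with the objective $\sum_i\pi_if_i$. When all $f_i$ vanish, this reweighting has no effect. Algorithm 1 therefore solves consistent convex feasibility problems at the rate $O(k^{-1/2-1/N})$ on every fixed strongly connected network, using only $N$ and weights that each agent can choose locally.

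## References

[1] W. Shi, Q. Ling, G. Wu, W. Yin, A proximal gradient algorithm for decentralized composite optimization, IEEE Trans. Signal Process. 63 (2015).

[2] Z. Li, W. Shi, M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, IEEE Trans. Signal Process. 67 (2019).

[3] A. Falsone, M. Prandini, Distributed decision-coupled constrained optimization via Proximal-Tracking, Automatica 135 (2022).

[4] X. Chen, I. Kuruzov, G. Scutari, Adaptive decentralized composite optimization via three-operator splitting, arXiv:2602.17545 (2026).

[5] T. Yuan, X. Xiao, Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization, arXiv:2609.27400 (2026).

[6] A. Nedić, A. Ozdaglar, P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, IEEE Trans. Automat. Control 55 (2010).

[7] A. Nedić, A. Olshevsky, Distributed optimization over time-varying directed graphs, IEEE Trans. Automat. Control 60 (2015).

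[8] A. Nedić, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, SIAM J. Optim. 27 (2017).

[9] V. Khatana, M. V. Salapaka, DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs, IEEE Trans. Automat. Control 68 (2023).

[10] N. S. Aybat, E. Yazdandoost Hamedani, A distributed ADMM-like method for resource sharing over time-varying networks, SIAM J. Optim. 29 (2019).

[11] B. Gharesifard, J. Cortés, Distributed continuous-time convex optimization on weight-balanced digraphs, IEEE Trans. Automat. Control 59 (2014).

[12] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, Automatica 153 (2023).

[13] N. Dmitriev, E. Dynkin, On characteristic roots of stochastic matrices, Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946).

[14] Y. Cao, Y. Li, W. Ren, Y. Chen, Distributed coordination of networked fractional-order systems, IEEE Trans. Syst. Man Cybern. B 40 (2010).

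[15] C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986).

[16] M. Eiermann, W. Niethammer, R. S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985).

[17] Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, Proc. ICML (2016).

[18] P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on $[0,1]$, Proc. London Math. Soc. 79 (1999).

[19] F. Lárusson, R. Sigurdsson, The Siciak–Zahariuta extremal function as the envelope of disc functionals, Ann. Polon. Math. 86 (2005).

[20] J.-R. Li, A fast time stepping method for evaluating fractional integrals, SIAM J. Sci. Comput. 31 (2010).
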